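# Feasible directions with infinitely many constraints: a short proof of convergence and of its rate

Claude

*Autonomous unpublished manuscript*

**Summary.** We reprove the three theorems of [1] on the method of feasible directions with nonlinear approximants and a compact family of constraints. The first gives a necessary optimality condition at points where the approximants are convex and exact to first order. The second says that every cluster point of this kind satisfies the condition. The third concerns convex problems with a Slater point, a bounded level set and quadratic bounds on the approximants. It gives an $O(1/k)$ rate, and a linear rate if the approximants are also uniformly strongly convex.

The main simplification is in the rate theorem. One explicit comparison point replaces a value function, the Kuhn–Tucker theorem and a limit argument for the multipliers. No hypothesis is added, and only elementary convexity and compactness are used.

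## 1. The problem and a criterion for its solutions

Consider

$$\text{(P)}\qquad \min\{F(x)\mid x\in S\},\qquad S=\{x\in C\mid f_t(x)\le0\ \ \forall t\in T\}.$$

At a point $x\in S$ the functions $F$ and $f_t$ are approximated by given functions $\Phi(x,\cdot)$ and $\varphi_t(x,\cdot)$. The following is in force throughout.

**(A1)** $C\subset\mathbb R^n$ is closed and convex, and $T$ is a compact metric space. The functions $F(\xi)$, $f_t(\xi)$, $\Phi(x,\xi)$, $\varphi_t(x,\xi)$ are continuous on $C$, $T\times C$, $S\times C$, $T\times S\times C$, respectively.

Thus $S$ is closed, and maxima over $T$ are attained and continuous in the remaining variables. At a particular point $\hat x\in S$ we may require:

**(A2)** $\Phi(\hat x,\cdot)$ and $\varphi_t(\hat x,\cdot)$ are convex and agree at $\hat x$ with $F$ and $f_t$. As $\xi\to\hat x$, the errors $\Phi(\hat x,\xi)-F(\xi)$ and $\varphi_t(\hat x,\xi)-f_t(\xi)$ are $o(|\xi-\hat x|)$, uniformly in $t$.

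With $\hat T=\{t\in T\mid f_t(\hat x)=0\}$, form the system

$$\xi\in C,\qquad \Phi(\hat x,\xi)<F(\hat x),\qquad \varphi_t(\hat x,\xi)<0\quad\forall t\in\hat T. \tag{1}$$

**Lemma 1.** *Let (A2) hold at $\hat x$, let $\xi$ solve (1), and put $x_\lambda=\hat x+\lambda(\xi-\hat x)$. Then for all sufficiently small $\lambda>0$,*

$$\Phi(\hat x,x_\lambda)<F(\hat x),\qquad \varphi_t(\hat x,x_\lambda)<0\quad\forall t\in T, \tag{2}$$

$$F(x_\lambda)<F(\hat x),\qquad f_t(x_\lambda)<0\quad\forall t\in T. \tag{3}$$

*Proof.* The open sets

$$U_N=\{t\in T\mid \varphi_t(\hat x,\xi)+Nf_t(\hat x)<-1/N\},\qquad N=1,2,\dots,$$

increase with $N$. They cover $\hat T$ by (1), and the rest of $T$ because $f_t(\hat x)<0$ there. By compactness we can fix $N$ with $U_N=T$ and $\Phi(\hat x,\xi)-F(\hat x)<-1/N$.

If $0<\lambda\le1/(N+1)$, then $1-\lambda\ge N\lambda$, and convexity gives

$$\varphi_t(\hat x,x_\lambda)\le\lambda\varphi_t(\hat x,\xi)+(1-\lambda)f_t(\hat x)<-\lambda/N,\qquad \Phi(\hat x,x_\lambda)-F(\hat x)<-\lambda/N.$$

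This proves (2). Passing to $f_t$ and $F$ costs $o(\lambda)$ uniformly in $t$, which proves (3). q.e.d.

By (2), the solvability of (1) is unchanged if $\hat T$ is replaced by any set between $\hat T$ and $T$.

**Theorem 1.** *Let (A2) hold at $\hat x\in S$.*

*a) If $\hat x$ solves (P), then (1) is inconsistent.*

*b) The converse holds if $F$ and the $f_t$ are convex and some $\tilde x\in C$ has $f_t(\tilde x)<0$ for all $t\in T$.*

*Proof.* Part a) follows from (3). For b), suppose $x\in S$ and $F(x)<F(\hat x)$. Take $u=(1-s)x+s\tilde x$ with $s>0$ small. For some $a>0$, the numbers $F(u)-F(\hat x)$ and $f_t(u)$ are then all at most $-a$. By convexity the corresponding numbers at $\hat x+\lambda(u-\hat x)$ are at most $-a\lambda$ for $0<\lambda\le1$. By (A2) this point solves (1) when $\lambda$ is small. q.e.d.

## 2. The iteration and its convergence

Let $\alpha>0$, $\beta>0$ and $x^0\in S$ be given. For $x^k\in S$ put

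$$T^k=\{t\in T\mid f_t(x^k)\ge-\alpha\},\qquad H^k(\xi)=\max\{\Phi(x^k,\xi)-F(x^k),\ \varphi_t(x^k,\xi)\ (t\in T^k)\}.$$

Choose any minimizer $\xi^k$ in

$$\tau^k=\min\{H^k(\xi)\mid \xi\in C,\ |\xi-x^k|\le\beta\}, \tag{4}$$

and then any minimizer $x^{k+1}$ in

$$\min\{F(x)\mid x\in[x^k,\xi^k]\cap S\}. \tag{5}$$

Both exist by compactness. Since $x^k$ is admissible in (5), the values $F(x^k)$ do not increase.

The two variants in [1] are covered as well. All proofs below hold verbatim with $T^k=T$. For compact $C$, omitting the ball from (4) amounts to taking $\beta>\operatorname{diam}C$.

**Theorem 2.** *Every cluster point $\hat x$ of $\{x^k\}$ lies in $S$. If (A2) holds at $\hat x$, then (1) is inconsistent.*

*Proof.* Closedness gives $\hat x\in S$, and monotonicity gives $F(x^k)\ge F(\hat x)$ for all $k$. From now on let $k$ run through a subsequence with $x^k\to\hat x$ and $\xi^k\to\hat\xi\in C$. Assume that (1) is solvable.

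— *Then $\hat\xi$ solves (1).* Consider the continuous function

$$H(x,\xi)=\max\{\Phi(x,\xi)-F(x),\ \varphi_t(x,\xi)\ (t\in T)\}.$$

By (2) there is $\eta\in C$ with $|\eta-\hat x|<\beta$ and $H(\hat x,\eta)<0$. For large $k$ it is admissible in (4), so

$$H^k(\xi^k)\le H^k(\eta)\le H(x^k,\eta)\longrightarrow H(\hat x,\eta)<0.$$

Each fixed $t\in\hat T$ eventually belongs to $T^k$, because $f_t(x^k)\to0$. In the limit, $\Phi(\hat x,\hat\xi)-F(\hat x)$ and each $\varphi_t(\hat x,\hat\xi)$ with $t\in\hat T$ are therefore negative.

— *This is impossible.* By (3), for some $\lambda\in(0,1]$ the point $\hat x+\lambda(\hat\xi-\hat x)$ lies in

$$\{z\in C\mid F(z)<F(\hat x),\ \max_{t\in T}f_t(z)<0\}.$$

This set is open in $C$, so it contains $x^k+\lambda(\xi^k-x^k)$ for large $k$. Then (5) yields $F(x^{k+1})<F(\hat x)$, a contradiction. q.e.d.

## 3. Rate of convergence

This section uses none of the preceding results. Besides (A1) we assume:

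**(A3)** For all $x\in S$ and $t\in T$, the functions $F$, $f_t$, $\Phi(x,\cdot)$, $\varphi_t(x,\cdot)$ are convex, with $\Phi(x,x)=F(x)$ and $\varphi_t(x,x)=f_t(x)$. The set $S_0=\{x\in S\mid F(x)\le F(x^0)\}$ is bounded. Some $\tilde x\in C$ satisfies $f_t(\tilde x)<0$ for all $t\in T$.

The set $S_0$ is compact. It contains all iterates and a solution $x^*$ of (P). Put

$$\delta^k=F(x^k)-F(x^*),$$

so that $0\le\delta^k\le\delta^0$. Fix $\sigma>0$ with $f_t(\tilde x)\le-\sigma$ for all $t$. Conditions (i)–(v) below are understood for all $x\in S$, $\xi\in C$, $t\in T$.

**Lemma 2.** *Assume (A3). Suppose that, for some $\mu\ge0$ and $0<m\le1$,*

(i) $\Phi(x,\xi)-\mu|\xi-x|^2$ *is convex in* $\xi$,

(ii) $\varphi_t(x,\xi)\le f_t(\xi)+\mu|\xi-x|^2$,

(iii) $\Phi(x,\xi)\le F(\xi)+(1-m)\mu|\xi-x|^2$.

*Then there is $c>0$ such that $\tau^k\le-c\,\delta^k$ for all $k$.*

The idea is to move by order $\varepsilon^2$ towards $x^*$, which lowers the objective, and by order $\varepsilon^3$ towards $\tilde x$, which makes the constraints slack. The quadratic errors have order $\varepsilon^4$ and spoil neither gain.

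*Proof.* Write $x=x^k$ and

$$q(\xi)=\mu|\xi-x|^2,\qquad G(\xi)=\Phi(x,\xi)-F(x)-q(\xi),\qquad D=\delta^k+m\,q(x^*).$$

The function $G$ is convex by (i), and $G(x)=0$. By (iii), $G(\xi)\le F(\xi)-F(x)-m\,q(\xi)$. Hence $G(x^*)\le-D$ and $G(\tilde x)\le F(\tilde x)-F(x^*)$. Since $x\in S_0$, the numbers $D$, $G(\tilde x)$, $q(\tilde x)$, $1/m$ have a common upper bound $L\ge1$ independent of $k$. In particular $q(x^*)\le LD$.

We test (4) with

$$\eta=x+\varepsilon^2(x^*-x)+\varepsilon^3D\,(\tilde x-x). \tag{6}$$

For all small $\varepsilon\in(0,1]$, uniformly in $k$, this is a convex combination of $x,x^*,\tilde x$ with $|\eta-x|\le\beta$. Convexity, the feasibility of $x$ and $x^*$, and $|a+b|^2\le2|a|^2+2|b|^2$ give

$$\begin{aligned}
G(\eta)&\le(-\varepsilon^2+L\varepsilon^3)D,\\
f_t(\eta)&\le-\sigma\varepsilon^3D,\\
q(\eta)&\le2\varepsilon^4q(x^*)+2\varepsilon^6D^2q(\tilde x)\le4L^2\varepsilon^4D.
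\end{aligned}$$

Now $\Phi(x,\eta)-F(x)=G(\eta)+q(\eta)$, while $\varphi_t(x,\eta)\le f_t(\eta)+q(\eta)$ by (ii). Therefore

$$\tau^k\le H^k(\eta)\le-cD,\qquad c=\min\{\varepsilon^2-L\varepsilon^3,\ \sigma\varepsilon^3\}-4L^2\varepsilon^4.$$

Fix $\varepsilon$ so small that also $c>0$, and use $D\ge\delta^k$. q.e.d.

**Theorem 3.** *Assume (A3) and (i)–(iii). Suppose that, for some $M\ge0$,*

(iv) $F(\xi)\le\Phi(x,\xi)+M|\xi-x|^2$ *and* $f_t(\xi)\le\varphi_t(x,\xi)+M|\xi-x|^2$.

*a) There is $\rho>0$ such that $\delta^{k+1}\le(1-\rho\,\delta^k)\,\delta^k$ for all $k$.*

*b) Suppose also that, for some $\nu>0$,*

(v) $\Phi(x,\xi)-\nu|\xi-x|^2$ *and* $\varphi_t(x,\xi)-\nu|\xi-x|^2$ *are convex in* $\xi$.

*Then there is $\rho>0$ such that $\delta^{k+1}\le(1-\rho)\,\delta^k$ for all $k$.*

*Proof.* In case a) put $\nu=0$, so that (v) holds in both cases. Write $x=x^k$, $d=|\xi^k-x|\le\beta$ and $x_\lambda=x+\lambda(\xi^k-x)$ for $0\le\lambda\le1$.

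The points $x_\lambda$ lie in the compact set $B=\{z\in C\mid\operatorname{dist}(z,S_0)\le\beta\}$, and $f_t(z)$ is uniformly continuous on $T\times B$. So there is $\lambda_0\in(0,1]$, independent of $k$, such that

$$f_t(x_\lambda)\le f_t(x)+\alpha<0\qquad\text{for } t\notin T^k,\ \lambda\le\lambda_0.$$

The functions $\Phi(x,\cdot)-F(x)$ and $\varphi_t(x,\cdot)$, $t\in T^k$, are at most $0$ at $x$. By Lemma 2 they are at most $-c\delta^k$ at $\xi^k$. By (v) they are thus at most $\lambda(-c\delta^k-\nu d^2)+\nu\lambda^2d^2$ at $x_\lambda$. By (iv), $F(x_\lambda)-F(x)$ and $f_t(x_\lambda)$, $t\in T^k$, are then bounded above by

$$E(\lambda)=\lambda\bigl[-c\,\delta^k+\bigl((M+\nu)\lambda-\nu\bigr)d^2\bigr].$$

Consequently, if $\lambda\le\lambda_0$ and $E(\lambda)\le0$, then $x_\lambda$ is admissible in (5) and

$$\delta^{k+1}\le\delta^k+E(\lambda).$$

a) Fix $\gamma>0$ with $\gamma\delta^0\le\lambda_0$ and $\gamma M\beta^2\le c/2$. The choice $\lambda=\gamma\delta^k$ gives $E(\lambda)\le-\tfrac12c\gamma(\delta^k)^2$. Take $\rho=c\gamma/2$.

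b) The choice $\lambda=\min\{\lambda_0,\ \nu/(M+\nu)\}$ gives $E(\lambda)\le-c\lambda\delta^k$. Take $\rho=c\lambda$. q.e.d.

In case a), $1/\delta^{k+1}\ge1/\delta^k+\rho$ as long as $\delta^{k+1}>0$. Hence $\delta^k\le1/(\rho k)$ for $k\ge1$.

**Comparison with [1].** Conditions (i)–(iii) are those of Lemma 3 in [1], and (iv), (v) are those of its Lemma 4. There the bound $\tau^k\le-c\delta^k$ rests on four ingredients:

- the limit $\tau^k\to0$, derived from Theorems 1 and 2;
- an estimate for the method of centers, obtained from a convex value function;
- Kuhn–Tucker multipliers for (4);
- a subsequence argument keeping the multiplier of the objective away from zero for large $k$.

The point (6) replaces all four. It works directly from $k=0$, and it does not use (A2) at the cluster points, which [1] includes in (A3).

The proof of Theorem 1 and the outline of the proof of Theorem 2 come from [1]. The increasing cover in Lemma 1 replaces separate estimates on two parts of $T$. In Theorem 2 we no longer need the uniform inclusion $\hat T\subset T^k$ or a minimality property of $\hat\xi$. The bound $E(\lambda)$ is the usual step-length estimate, with the two cases of [1, Lemma 4] treated together.

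**Other earlier work.** The method goes back to Zoutendijk [2]. Linear rates for gradient-based versions were proved by Pironneau and Polak [3] and, for semi-infinite problems, by Polak and He [4]. The analyses of related feasible methods with finitely many smooth constraints in [5] and [6] proceed, like [1], by bounding the multipliers of the subproblems.

Each of the two displacements in (6) is familiar on its own. Testing a model between the iterate and a minimizer is done, for example, in [7]. Moving towards a Slater point to absorb a constraint error is the idea behind [8]. I have not seen them combined as in (6).

## References

[1] W. Oettli, The principle of feasible directions for nonlinear approximants and infinitely many constraints, *Symposia Mathematica* 19 (1976). (The text available to me lacks its title page; these bibliographic details are from memory.)

[2] G. Zoutendijk, *Methods of Feasible Directions*, Elsevier, Amsterdam, 1960.

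[3] O. Pironneau, E. Polak, Rate of convergence of a class of methods of feasible directions, Memorandum ERL-M301, University of California, Berkeley, 1971.

[4] E. Polak, L. He, Unified steerable phase I–phase II method of feasible directions for semi-infinite optimization, *J. Optim. Theory Appl.* 69 (1991), doi:10.1007/BF00940462.

[5] J. Bolte, Z. Chen, E. Pauwels, The multiproximal linearization method for convex composite problems, arXiv:1712.02623.

[6] N. Wang, J. Zhang, S. Zhang, Complexity analysis of convex majorization schemes for nonconvex constrained optimization, arXiv:2506.08506.

[7] Yu. Nesterov, Gradient methods for minimizing composite functions, *Math. Program.* 140 (2013), 125–161.

[8] S. M. Robinson, An application of error bounds for convex programming in a linear space, *SIAM J. Control* 13 (1975), 271–273.
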